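\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{fact}[equation]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{problem}[equation]{Problem}
\newtheorem{remark}[equation]{Remark}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\lfloor m/2\rfloor}

\title{A Short Proof of the Quasi-Polynomial Bound for\\ Scalar Generalized Path Problems with Linear Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a directed acyclic graph with $n$ vertices and no parallel edges. Each edge carries a linear function of one real parameter, and the cost of a path is the composition of the functions along it. Gajjar, Varma, Chatterjee and Radhakrishnan proved that the cost of the shortest path between two given vertices has at most $n^{\log n+O(1)}$ linear pieces, whatever the signs of the slopes.

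We give a simpler proof in two steps. Taking two copies of each vertex makes all slopes non-negative, and deleting the median vertex of a topological order then gives a recurrence in one variable. The same proof improves the bound to $n^{\frac12\log n+O(1)}$.
\end{abstract}

\section{Introduction}

In many networks, crossing an edge transforms a quantity. A road turns a departure time into an arrival time, and a trade turns one sum of money into another. The best route then depends on the starting value, and one would like to list in advance a few routes that serve all starting values. Gajjar, Varma, Chatterjee and Radhakrishnan \cite{GVCR21} formalized this as the Generalized Path Problem (GPP) and its version with preprocessing (PGPP). We consider the scalar case with linear weights.

\begin{definition}\label{def:instance}
An \emph{instance} $(G,s,t)$ is a finite directed acyclic graph $G$ without parallel edges, with two distinct vertices $s,t$ and a weight $w_e(x)=a_ex+b_e$ on each edge $e$, where $a_e,b_e\in\R$. Vertices other than $s$ and $t$ are \emph{inner}. The cost of a path $P=(e_1,\ldots,e_r)$ is the linear function
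\[
\cost(P)=w_{e_r}\circ\cdots\circ w_{e_1}.
\]
An $s$-$t$ path is \emph{shortest at $x$} if it minimizes $\cost(P)(x)$. This minimum is denoted by $\cost_G(x)$.
\end{definition}

\begin{problem}[Scalar PGPP with linear weights]
\emph{Input:} An instance $(G,s,t)$.\\
\emph{Output:} A \emph{table}, that is, a set of $s$-$t$ paths containing a shortest path at $x$ for every $x\in\R$. (If there is no $s$-$t$ path, the empty set counts as a table.)
\end{problem}

The main upper bound of \cite[Theorem 4.1]{GVCR21} says that $\cost_G$ has at most $n^{\log n+O(1)}$ linear pieces when $G$ has $n$ vertices. Equivalently, there is a table of that size. All logarithms are to base $2$.

The difficulty lies in the negative slopes: the best way to reach a decreasing edge is by a \emph{longest} path. The proof in \cite{GVCR21} therefore carries both lower and upper envelopes through its recursion, and has to compose functions that are not monotone. We dispose of the signs before the recursion starts, and we use a simpler recursion.

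\paragraph{Our Contributions.}
The following results hold for all instances in the sense of Definition~\ref{def:instance}. Their proofs use no outside results.
\begin{enumerate}
\item An instance with arbitrary slopes reduces to two instances with non-negative slopes and twice as many vertices (see Section~\ref{sec:reduction}).
\item An induction that deletes one vertex at a time then gives a table of size $n^{\frac12\log n+O(1)}$. This proves the theorem of \cite{GVCR21} and halves the leading term of its exponent (see Section~\ref{sec:upper}).
\end{enumerate}

\section{Related Works}

\subsection{Bounds on the Number of Pieces.}
In the classical parametric shortest path problem, the linear weights along a path are added. Gusfield \cite{G80} proved an upper bound of $n^{\log n+O(1)}$ for it, and Carstensen \cite{C83} proved a lower bound of $n^{\Omega(\log n)}$. See \cite{GR19} for an account of both, and of a related argument of Dean. Recent work on several parameters in this additive model is surveyed in \cite{MW26}.

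For composed linear weights, Foschini, Hershberger and Suri \cite{FHS14} showed that the worst case is $n^{\Theta(\log n)}$ in FIFO networks, where leaving later never means arriving earlier. Borradaile and Shirley \cite{BS17} used separators to obtain polynomial bounds for FIFO networks of bounded treewidth.

The closest work is \cite{GVCR21}, which contains the only earlier proof we know for slopes of both signs. Its key lemma consists of two identities and two inequalities for the lower and upper envelopes of a family of compositions. It is proved by locating the extrema of concave and convex functions and cutting envelopes into monotone parts. The lemma is then applied to families of paths indexed by two endpoints, a midpoint and a length. Our proof needs neither this lemma nor these families, and it does not use upper envelopes or concavity.

\subsection{Origins of the Techniques.}
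Splitting paths in the middle goes back to Gusfield \cite{G80}. The observation that numbers of pieces add under monotone composition is used in \cite{FHS14,GVCR21}, and it is also the counting step in Lemma~\ref{lem:recurrence}. The shape of our recurrence is familiar from the bound of Kalai and Kleitman on the diameter of polyhedra \cite{KK92}.

The graph in Section~\ref{sec:reduction} is the double cover of a signed graph \cite{Z82}. The same doubling is a standard way to make systems of two-variable linear inequalities monotone \cite{ERW89,HMNT93}. The single-query algorithm of \cite[Section 3]{GVCR21} stores a minimum and a maximum at each vertex, and the double cover builds that bookkeeping into the graph. Our contribution is to apply the cover to the counting problem and to combine it with deletion of the median vertex.

\section{Reduction to Non-negative Slopes}\label{sec:reduction}

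In this section, we remove the negative slopes. The idea is that a vertex may hold either the current value or its negation, and that we switch between the two whenever an edge is decreasing.

\begin{theorem}\label{thm:reduction}
Suppose that every instance with $2n$ vertices and non-negative slopes has a table of size at most $N$. Then every instance with $n$ vertices has a table of size at most $2N$.
\end{theorem}

\begin{proof}
Given $(G,s,t)$, we build a graph $\widehat G$ with two vertices $v^+,v^-$ for each vertex $v$ of $G$. We identify the signs $\pm$ with the numbers $\pm1$. Let $e=(u,v)$ be an edge of $G$, and let $\sigma$ be the sign of $a_e$, taking $\sigma=+$ if $a_e=0$. For each sign $\varepsilon$, add a copy of $e$ from $u^{\sigma\varepsilon}$ to $v^{\varepsilon}$ with weight $y\mapsto |a_e|\,y+\varepsilon b_e$ (see Figure~\ref{fig:cover}). For every $z\in\R$, this weight maps
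\begin{equation}\label{eq:edge}
\sigma\varepsilon z\ \longmapsto\ \varepsilon\,w_e(z).
\end{equation}
The graph $\widehat G$ has non-negative slopes. Like $G$, it has no cycles and no parallel edges.

Exactly one copy of $e$ enters each copy of $v$. So, tracing backwards from $t^+$, every $s$-$t$ path $P$ lifts to a unique path $\widehat P$ ending at $t^+$. Every path from $s^+$ or $s^-$ to $t^+$ is such a lift. If $\widehat P$ starts at $s^\delta$, then applying \eqref{eq:edge} to its edges in turn gives
\[
\cost(\widehat P)(\delta x)=\cost(P)(x).
\]

Take tables of size at most $N$ for $(\widehat G,s^+,t^+)$ and $(\widehat G,s^-,t^+)$. Suppose that $P$ is shortest at $x$ and that $\widehat P$ starts at $s^\delta$. The table for $s^\delta$ contains a lift $\widehat Q$ that costs no more than $\widehat P$ at $\delta x$, so $Q$ is also shortest at $x$. Thus, erasing the signs in the two tables gives a table for $(G,s,t)$.
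\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node (a) at (0,1.3) {$u^+$}; \node (b) at (3,1.3) {$v^+$};
\node (c) at (0,0) {$u^-$};   \node (d) at (3,0) {$v^-$};
\draw[->,thick] (a)--(b); \draw[->,thick,dashed] (c)--(d);
\node at (1.5,-0.6) {$a_e\ge0$};
\node (e) at (6,1.3) {$u^+$}; \node (f) at (9,1.3) {$v^+$};
\node (g) at (6,0) {$u^-$};   \node (h) at (9,0) {$v^-$};
\draw[->,thick] (g)--(f); \draw[->,thick,dashed] (e)--(h);
\node at (7.5,-0.6) {$a_e<0$};
\end{tikzpicture}
\caption{\footnotesize The two copies of an edge $e=(u,v)$. The solid copy has weight $|a_e|y+b_e$, and the dashed copy has weight $|a_e|y-b_e$.}
\label{fig:cover}
\end{figure}

\section{Upper Bound for Scalar PGPP with Linear Weights}\label{sec:upper}

In this section, we prove the main theorem. Slopes may be positive, negative or zero, and paths may tie.

\begin{theorem}\label{thm:main}
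Let $(G,s,t)$ be an instance with $n$ vertices and at least one $s$-$t$ path, and let $k=\lceil\log n\rceil$. Then $(G,s,t)$ has a table of size at most
\[
2^{(k+2)(k+3)/2}=n^{\frac12\log n+O(1)},
\]
and $\cost_G$ is piecewise linear with at most this many pieces.
\end{theorem}

We need just one property of lines.

\begin{fact}\label{fact:intervals}
If an instance has a table of size $N\ge1$, then $\R$ can be partitioned into at most $N$ intervals (possibly single points), on each of which one fixed path is shortest.
\end{fact}

\begin{proof}
Order the table, and assign each $x$ to the first entry that is shortest at $x$. The points assigned to an entry are the solutions of a system of linear inequalities in $x$, so they form an interval.
\end{proof}

Let $T(m)$ be the least number such that every instance with non-negative slopes and at most $m$ inner vertices has a table of size at most $T(m)$. Then $T$ is non-decreasing and $T(0)=1$.

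\begin{lemma}\label{lem:recurrence}
For every $m\ge1$, we have $T(m)\le T(m-1)+2\,T(\half)$.
\end{lemma}

\begin{proof}
Consider an instance with non-negative slopes and $m$ inner vertices. Fix a topological order, and choose an inner vertex $v$ with at most $\half$ inner vertices on each side of it. The paths that avoid $v$ are handled by a table for $G-v$, of size at most $T(m-1)$. It remains to find $2\,T(\half)$ paths that include, for each $x$, a cheapest $s$-$t$ path through $v$. We may assume that such paths exist.

Paths from $s$ to $v$ pass only through inner vertices before $v$, and paths from $v$ to $t$ only through inner vertices after $v$. Fact~\ref{fact:intervals} therefore gives two partitions of $\R$, into intervals $I_1,I_2,\ldots$ and $J_1,J_2,\ldots$, each numbered from left to right and each with at most $T(\half)$ parts. One $s$-$v$ path $Q_i$ is shortest throughout $I_i$, and one $v$-$t$ path $R_j$ is shortest throughout $J_j$.

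Given $x$, let $y$ be the cost of a shortest $s$-$v$ path at $x$, and define $i,j$ by $x\in I_i$ and $y\in J_j$. Path costs are non-decreasing functions, so every $s$-$v$ path $Q$ and $v$-$t$ path $R$ satisfy
\[
\cost(R)\bigl(\cost(Q)(x)\bigr)\ \ge\ \cost(R)(y)\ \ge\ \cost(R_j)(y)\ =\ \cost(R_j)\bigl(\cost(Q_i)(x)\bigr).
\]
Hence $Q_i$ followed by $R_j$ is a cheapest path through $v$ at $x$.

As a minimum of non-decreasing functions, $y$ is non-decreasing in $x$. So both $i$ and $j$ are non-decreasing in $x$, and every change of the pair $(i,j)$ increases $i+j$. Thus at most $2\,T(\half)$ pairs occur.
\end{proof}

All that is left is to solve the recurrence.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying Lemma~\ref{lem:recurrence} to $m,m-1,\ldots,1$ gives
\[
T(m)\le T(0)+2m\,T(\half)\le(2m+1)\,T(\half).
\]
In particular, $T(2^\ell-1)\le 2^{\ell+1}\,T(2^{\ell-1}-1)$ for all $\ell\ge1$. By Theorem~\ref{thm:reduction}, $(G,s,t)$ has a table of size at most
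\[
2\,T(2n-2)\ \le\ 2\,T(2^{k+1}-1)\ \le\ 2\cdot2^2\cdot2^3\cdots2^{k+2}\cdot T(0)\ =\ 2^{(k+2)(k+3)/2}.
\]
By Fact~\ref{fact:intervals}, this also bounds the number of pieces of $\cost_G$.
\end{proof}

\begin{remark}
The same bound holds for longest paths: negate the weights of the edges entering $t$. It therefore covers every scalar objective $L\cdot\cost(P)(x)$ allowed in \cite{GVCR21}.
\end{remark}

\begin{remark}
The base case of the proof in \cite{GVCR21} also assumes that there are no parallel edges. Some such assumption is necessary, as two vertices could otherwise give arbitrarily many pieces. If up to $\mu$ edges may join a pair of vertices, then our proof applies with $T(0)\le\mu$, and the bound is multiplied by $\mu$.
\end{remark}

\section{Conclusion \& Discussion}

For scalar linear weights on acyclic graphs, negative slopes can be removed by doubling the vertices. The quasi-polynomial bound then follows by asking whether a path visits the median vertex.

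The factor $\frac12$ in the exponent arises because each halving step halves the number of available vertices. The recursion in \cite{GVCR21} halves the length of the paths, and pays for $n$ possible midpoints at every level. Our saving relies on acyclicity, which is part of the definition of GPP, and we make no claim about networks with cycles. The lower bound of \cite{FHS14} shows that the exponent must be of order $\log n$. We do not know whether $\frac12$ is the best constant.

\end{document}
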